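\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\osc}{\operatorname{osc}}

\title{Quasi-Polynomial Steady-State Gain for\\ Misbehavior Identification in Undirected\\ Consensus Networks: A Weight Design Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sufficiently connected linear consensus network with generic weights, every agent can identify the misbehaving agents from exact measurements. Whether this survives noise depends on the gain from the misbehaving agents to the observer, whose characterization was left open by Pasqualetti, Bicchi and Bullo. This work studies the gain in steady state, for a fixed connectivity $\kappa$ and a growing number $n$ of agents. First, we prove that every undirected $\kappa$-connected network admits symmetric consensus weights, with polynomial convergence time, whose gain from any $\kappa$ agents to any observer is at least $n^{-O(\log n)}$. Second, we deduce that, with these weights, $\kappa\ge 2k$ and bounded states, $O(\log^2 n)$ bits of precision let an agent that knows the weights identify those among $k$ malicious agents whose net input over a window of quasi-polynomial length is significant. Third, we show that the gain is exponentially small for the usual weights on some undirected networks, and for all weights on some directed networks. The design rests on a quantitative form of Menger's theorem: every $\kappa$-connected graph has a spanning tree such that any two sets of $\kappa$ vertices are joined by $\kappa$ disjoint paths with only $O(\log n)$ edges outside the tree. The constants hidden in these logarithmic bounds are exponential in $\kappa$.
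\end{abstract}

\section{Introduction}

In a linear consensus iteration each agent repeatedly replaces its value with a weighted average of the values in its neighborhood. Such iterations underlie clock synchronization, formation control and distributed estimation. They are also easy to subvert, since one agent that departs from the update rule can move the agreement value at will.

Resilience to such agents is governed by connectivity. Dolev \cite{Dolev} showed that connectivity $2k+1$ is needed for agreement in the presence of $k$ Byzantine processors. Sundaram and Hadjicostis \cite{SH}, and Pasqualetti, Bicchi and Bullo \cite{PBB}, proved that at the same connectivity a linear iteration with generic weights lets every agent identify $k$ malicious agents from the values of its neighbors. These theorems assert that certain matrices have full rank. They do not say how far the matrices are from losing rank, and the resulting procedures presuppose noiseless data, as the survey \cite{PMS} points out. Accordingly, the first problem raised in the conclusion of \cite{PBB} is to characterize the gain from the misbehaving inputs to the measurements of an agent.

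Later work has not tied this gain to connectivity. Error bounds for attack-resilient estimators, such as those in \cite{PLP}, involve constants that are computed from the given system. Estimates in terms of the network size are discouraging: steering, or dually observing, the whole state of a symmetric network from a few nodes is exponentially ill-conditioned \cite{PZB}. Local filtering rules \cite{LZKS} avoid the question, but they need a graph property stronger than connectivity and do not identify the attackers. The closest results are geometric. Linial, Lov\'asz and Wigderson \cite{LLW} proved that generic spring constants place the vertices of a $\kappa$-connected graph in general position, which in our terms says that the steady-state gain is nonzero. With unit springs the resolution of such a placement can be exponentially poor \cite{EG}, and nonuniform springs remedy this for the graphs of stacked polytopes \cite{DS}. We know of no earlier subexponential guarantee that holds for all $\kappa$-connected graphs.

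This paper makes four contributions. First, we prove that every undirected $\kappa$-connected graph has a single spanning tree along which any two sets of $\kappa$ vertices can be joined by $\kappa$ disjoint paths, with only $2^{O(\kappa)}\log n$ edges outside the tree. Second, we give strong weights to this tree and weak weights to the other edges. The result is an average consensus protocol with spectral gap $n^{-O(\kappa)}$, whose steady-state gain is at least $\exp(-2^{O(\kappa)}\log^2 n)$ for all sets of $\kappa$ inputs and all observers at once. Third, for $\kappa\ge2k$ and bounded states, we derive noise-tolerant procedures that estimate the net inputs of $k$ malicious agents. One needs no information on the initial state and uses a window of quasi-polynomial length. The other estimates a discounted net input in polynomially many rounds when the initial state is known. Fourth, we show that two of our hypotheses cannot be dropped. The equal-neighbor and Metropolis protocols need $\Omega(n/\kappa)$ bits of precision on a chain of cliques, and on some directed $\kappa$-connected networks every consensus protocol has exponentially small gain.

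Several ideas are borrowed. Weak couplings are used for identification in \cite{PBB}, where the clusters are given and are themselves well connected. Thinning a set of terminals by means of cheap connections among them comes from Chuzhoy and Khanna \cite{CKh}, and the first step of Lemma \ref{lem:short} is the proof of their spider decomposition found by Chekuri and Korula \cite{CKo}. Lemma \ref{lem:size} combines laminar uncrossing, as in \cite{Jain}, with a pigeonhole argument on nested separations of the kind used in \cite{CW}. For acyclic multicast networks, a related bound that is quadratic in the number of terminals appears in \cite{LSB}. Our results have limits as well. The gain we obtain is not inverse polynomial, it concerns net inputs rather than individual samples, and our procedures, like the complete procedure of \cite{PBB}, use the whole consensus matrix and enumerate the candidate sets.

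Section \ref{sec:prelim} collects the results that we quote, and Section \ref{sec:model} defines the model and the gain. The spanning tree is constructed in Section \ref{sec:tree} and the weights in Section \ref{sec:weights}. Section \ref{sec:algo} contains the identification procedures, Section \ref{sec:examples} the two negative examples, and Section \ref{sec:conclusion} the remaining questions.

\section{Notation and preliminary concepts}\label{sec:prelim}

We write $\|\cdot\|$ for the maximum norm and for the matrix norm it induces, $\one$ for the all-ones vector, and $\osc(x)=\max_vx_v-\min_vx_v$. The restriction of a vector $x$ to an index set $S$ is $x_S$, and $B[S,S']$ is the submatrix of $B$ with rows $S$ and columns $S'$. A vector is \emph{$r$-sparse} if it has at most $r$ nonzero entries. A graph (digraph) is \emph{$\kappa$-connected} if it has more than $\kappa$ vertices and stays connected (strongly connected) when fewer than $\kappa$ vertices are removed. In an undirected graph, $\partial S$ is the set of vertices outside $S$ with a neighbor in $S$.

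Besides Menger's theorem and the duality theorem for minimum cost flows \cite{AMO}, we use the following facts.

\begin{enumerate}
\item[(F1)] \emph{Element connectivity} (\cite{HO}; see also \cite[Theorem 1.3]{CKo}). Let $Y$ be a set of vertices of an undirected multigraph, any two of which are joined by $\kappa$ paths that share no edge and no vertex outside $Y$. If an edge has both ends outside $Y$, then this property survives either its deletion or its contraction.

\item[(F2)] \emph{All minors matrix tree theorem} \cite{Chaiken}. Let $L$ be the Laplacian of an undirected graph on $V$ with edge weights $c_e$, and let $K,N\subseteq V$ with $|K|=|N|\ge1$. Then $\det L[V\setminus K,V\setminus N]=\sum_\Phi\pm\prod_{e\in\Phi}c_e$. The sum runs over the spanning forests $\Phi$ in which every component has exactly one vertex of $K$ and exactly one of $N$, and the signs do not depend on the weights.

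\item[(F3)] \emph{Schwartz--Zippel lemma} \cite{Schwartz}. A nonzero polynomial of total degree at most $R$ vanishes with probability at most $R/M$ when its variables are drawn independently and uniformly from $\{1,\dots,M\}$.

\item[(F4)] The graph underlying a loopless digraph with out-degrees at most $d$ has a proper coloring with $2d+1$ colors. Indeed, each of its subgraphs has a vertex of degree at most $2d$.
\end{enumerate}

\section{Linear consensus with misbehaving agents and noise}\label{sec:model}

Let $G$ be a graph or digraph on a set $V$ of $n$ agents. The set $N_j$ consists of $j$ and of the agents whose values $j$ receives. A \emph{consensus matrix} on $G$ is a primitive row stochastic matrix $A$ with $A_{jv}=0$ for $v\notin N_j$. We add bounded noise to the model of \cite{PBB}:
\begin{equation}\label{eq:model}
x(t+1)=Ax(t)+u(t)+w(t),\qquad y_j(t)=x_{N_j}(t)+w_j'(t).
\end{equation}
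The input $u(t)$ vanishes outside a fixed unknown set of at most $k$ misbehaving agents and is otherwise arbitrary, so these agents may collude and know everything about the network. The disturbances satisfy $\|w(t)\|\le\delta$ and $\|w_j'(t)\|\le\delta$, with $0<\delta<1$. They include the rounding errors of an implementation with about $\log_2(1/\delta)$ fractional bits.

In the absence of noise, a vector $x$ is a steady state under the constant input $u=(I-A)x$. We say that $x$ is \emph{harmonic} at $v$ if $u_v=0$. Any values on a nonempty set $K$ extend uniquely to a vector that is harmonic outside $K$. Its entry $x_v$ is the expected value at the first visit to $K$ of the Markov chain with transition matrix $A$ started at $v$.

\begin{definition}[Steady-state gain]
The \emph{gain of order $r$} of a consensus matrix $A$ is
\[
\gamma_r(A)=\min\big\{\|x_{N_j}\| : j\in V,\ \|x\|=1,\ (I-A)x\text{ is $r$-sparse}\big\}.
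\]
\end{definition}

The order $k$ is relevant to detection. The order $2k$ is relevant to identification, because two explanations of the same measurements differ by an input on at most $2k$ agents.

\begin{remark}[States and inputs]
Since $\|u\|\le2\|x\|$, a steady state with an $r$-sparse input satisfies $\|x_{N_j}\|\ge\frac12\gamma_r(A)\|u\|$. Conversely, if $A^\tau$ halves the oscillation of every vector, then $x=A^\tau x+\sum_{t<\tau}A^tu$ gives $\|u\|\ge\osc(x)/(4\tau)$. For protocols with polynomial convergence time, an exponentially small $\gamma_r$ therefore means an exponentially small ratio of measurements to inputs.
\end{remark}

\begin{lemma}[Gain and connectivity]\label{lem:necessary}
If an undirected graph has a vertex cut with fewer than $r$ vertices, then $\gamma_r(A)=0$ for every consensus matrix $A$ on it.
\end{lemma}
\begin{IEEEproof}
Let the cut $F$ separate $v$ from $j$. Set $x_v=1$ and $x_F=0$, and let $x$ be harmonic elsewhere. Then $x$ vanishes on $F$ and on the component of $j$, hence on $N_j$.
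\end{IEEEproof}

The next two sections show that, as soon as this obstruction is absent, the weights can be chosen so that the gain is at least inverse quasi-polynomial.

\section{Disjoint paths along a spanning tree}\label{sec:tree}

All graphs in this section are undirected. We fix $\kappa\ge1$ and put
\[
f=4\kappa^39^\kappa,\qquad \ell=16\kappa^3f .
\]
The tree is obtained by repeatedly thinning a set of terminals and discarding the edges that the remaining terminals do not need.

\begin{definition}[Minimal pair]
A set $Z$ of more than $\kappa$ vertices of a graph $H$, called \emph{terminals}, is \emph{$\kappa$-connected in $H$} if $Z\setminus F$ lies in one component of $H-F$ for every vertex set $F$ with $|F|<\kappa$. The pair $(H,Z)$ is \emph{minimal} if, in addition, $H$ has no isolated vertex and the deletion of any edge destroys this property. A \emph{thread} is a maximal path of $H$ whose inner vertices are nonterminals of degree two.
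\end{definition}

In a minimal pair every edge lies on a path between two terminals. Hence $H$ is connected, every nonterminal has degree at least two, and the threads partition the edges. Let $H'$ be obtained from $H$ by replacing each thread with a path of length two, whose inner vertex we call a \emph{midpoint}. Each edge of $H'$ joins a midpoint to a vertex that is not a midpoint, and the midpoints are exactly the nonterminals of degree two.

\begin{lemma}[Subdivision]\label{lem:sub}
If $(H,Z)$ is minimal, then so is $(H',Z)$.
\end{lemma}
\begin{IEEEproof}
Suppose that $|F|<\kappa$ and that $Z\setminus F$ splits into nonempty sets $Z_1,Z_2$ with no path between them in $H'-F$. The number of midpoints in $F$ is less than $\kappa-|F\cap Z|\le|Z_1|+|Z_2|-1\le|Z_1||Z_2|$. So some $z_1\in Z_1$ and $z_2\in Z_2$ are not the two ends of a thread whose midpoint is in $F$. Replace each midpoint in $F$ with an end of its thread other than $z_1,z_2$. The resulting set has fewer than $\kappa$ vertices and separates $z_1$ from $z_2$ in $H$, a contradiction.

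For minimality, take an edge $e'$ of $H'$ and an edge $e$ of the corresponding thread. Fewer than $\kappa$ vertices separate two terminals in $H-e$. They do so in $H'-e'$ once inner vertices of threads are replaced with midpoints.
\end{IEEEproof}

The next bound is linear in the number of terminals, and this is what the construction needs.

\begin{lemma}[Size of a minimal pair]\label{lem:size}
A minimal pair $(H,Z)$ has at most $f|Z|$ threads.
\end{lemma}
\begin{IEEEproof}
We work in $H'$ and count midpoints. Choose $\kappa$ terminals as \emph{roots}. For a root $o$, call a vertex set $S$ \emph{tight} if $S$ contains a terminal, $o\notin S\cup\partial S$, and $|\partial S|=\kappa$. The first two conditions alone force $|\partial S|\ge\kappa$.

Let $v$ be a midpoint. By minimality there is a set $F$ with $|F|<\kappa$ such that $F\cup\{v\}$ separates two terminals. Take a root $o\notin F$ and a component $S$ of $H'-F-v$ that contains a terminal but not $o$. Then $\partial S\subseteq F\cup\{v\}$, so $S$ is tight and $v\in\partial S$. It thus suffices to fix $o$ and to count the midpoints on the boundaries of tight sets.

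\emph{Step 1: uncrossing.} For any sets $S,S'$, the indicator functions satisfy
\[
1_{\partial S}+1_{\partial S'}\ge1_{\partial(S\cup S')}+1_{\partial(S\cap S')}
\]
at every vertex. If $S,S'$ are tight and share a terminal, both boundaries on the right have at least $\kappa$ elements, so equality holds everywhere. Hence $S\cup S'$ and $S\cap S'$ are tight, and
\begin{equation}\label{eq:uncross}
\partial S\cup\partial S'=\partial(S\cup S')\cup\partial(S\cap S').
\end{equation}

Call $S\cap Z$ the \emph{trace} of $S$. Two traces \emph{cross} if they intersect and neither contains the other. Let $\mathcal L$ be a maximal family of pairwise noncrossing traces of tight sets, so that $|\mathcal L|\le2|Z|$. Given a vertex $v$ on the boundary of some tight set, choose a tight $S$ with $v\in\partial S$ whose trace $Y$ crosses the fewest members of $\mathcal L$. Suppose that $Y$ crosses $Y'\in\mathcal L$, the trace of a tight set $S'$. A member of $\mathcal L$ that crosses $Y\cup Y'$ or $Y\cap Y'$ also crosses $Y$, because it does not cross $Y'$. Moreover $Y'$ crosses neither of these two sets. By \eqref{eq:uncross}, one of $S\cup S'$ and $S\cap S'$ contradicts the choice of $S$. Therefore $Y$ crosses no member of $\mathcal L$, and $Y\in\mathcal L$ by maximality.

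\emph{Step 2: reduction to a chain.} Fix $Y\in\mathcal L$. The tight sets with trace $Y$ are closed under union and intersection. Let $S_0\subset\dots\subset S_m$ be a maximal chain of them, so that $S_0$ is the least and $S_m$ the greatest. We claim that $\partial S\subseteq\bigcup_i\partial S_i$ for every tight $S$ with trace $Y$.

Suppose that $v\in\partial S$ lies in no $\partial S_i$. Since $v\notin S_0$ and $v\in S_m\cup\partial S_m$, we have $v\in S_{i+1}\setminus S_i$ for some $i$. Then $v\in\partial(S\cup S_i)$. By \eqref{eq:uncross}, applied to $S\cup S_i$ and $S_{i+1}$, the vertex $v$ is on the boundary of the tight set $(S\cup S_i)\cap S_{i+1}$. This set contains $S_i$ and is properly contained in $S_{i+1}$, so it equals $S_i$. Hence $v\in\partial S_i$, a contradiction.

\emph{Step 3: a monotone profile.} Take $\kappa$ internally disjoint paths from a terminal of $Y$ to $o$, and call them \emph{strands}. Each strand meets each $\partial S_i$ exactly once. It runs in $S_i$ before that vertex, and outside $S_i\cup\partial S_i$ after it.

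Let $G_i$ be the subgraph induced by $(S_i\cup\partial S_i)\setminus S_0$. Its $2\kappa$ \emph{ports} are the vertices of $\partial S_0$ and those of $\partial S_i$, each group indexed by the strands. A vertex may serve as two ports. Every terminal of $G_i$ is a port, because $S_i\setminus S_0$ has no terminal. Every vertex of $G_i$ with a neighbor outside $G_i$ is a port as well. For $i\le i'$, the part of a strand from $\partial S_i$ to $\partial S_{i'}$ is a \emph{segment}. Let $G_{i,i'}\subseteq G_{i'}$ be the union of $G_i$ and the $\kappa$ segments, with the ports of $G_{i'}$.

A \emph{labeling} of a graph assigns $0$, $1$ or a star to each vertex, so that no edge joins a $0$ to a $1$. It \emph{respects} $\sigma\in\{0,1,\star\}^{2\kappa}$ if each port either has the label prescribed by $\sigma$ or is a starred nonterminal. Let $\mu_i(\sigma)$ be the least number of stars in a labeling of $G_i$ that respects $\sigma$. We set $\mu_i(\sigma)=\kappa$ if there is no such labeling with fewer than $\kappa$ stars. We claim that
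\begin{equation}\label{eq:star}
\text{every labeling of $G_{i,i'}$ that respects $\sigma$ has at least $\mu_i(\sigma)$ stars.}
\end{equation}
Restrict such a labeling to $G_i$, and consider a segment of positive length. Its first vertex lies in $S_{i'}\setminus S_0$, so it is a nonterminal. If the segment carries a star, move that star to its first vertex. Otherwise the whole segment has the label prescribed for its last vertex. We obtain a labeling of $G_i$ that respects $\sigma$ and has no more stars, which proves \eqref{eq:star}. In particular $\mu_i(\sigma)\le\mu_{i'}(\sigma)$. Since $0\le\sum_\sigma\mu_i(\sigma)\le\kappa9^\kappa$, the indices $0,\dots,m$ split into at most $\kappa9^\kappa+1$ intervals on each of which the function $\mu_i$ does not change.

\emph{Step 4: intervals with constant profile.} Let $[i,i']$ be such an interval. Suppose that $G_{i'}$ has an edge $e$ that is not in $G_{i,i'}$. By minimality, $H'-e$ has a labeling with fewer than $\kappa$ stars in which one terminal has label $0$ and another has label $1$. Let $\sigma$ list its labels at the ports of $G_{i'}$, and let $s<\kappa$ be its number of stars in $G_{i'}$. By \eqref{eq:star}, $\mu_{i'}(\sigma)=\mu_i(\sigma)\le s$. So we may relabel $G_{i'}$, edge $e$ included, with at most $s$ stars while respecting $\sigma$. Each port keeps its label or becomes a star, and each terminal keeps its label. This gives a labeling of $H'$ whose fewer than $\kappa$ stars separate two terminals, which is impossible.

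Thus every edge of $G_{i'}$ is in $G_{i,i'}$. An inner vertex of a segment is not a port of $G_{i'}$ and is not in $G_i$. It is therefore a nonterminal of degree two in $H'$, that is, a midpoint. As no two midpoints are adjacent, each segment contains at most one midpoint, its ends included. The sets $\partial S_i,\dots,\partial S_{i'}$ lie on the segments, so together they contain at most $\kappa$ midpoints.

Multiplying the numbers of roots, of traces, of intervals and of midpoints per interval gives at most $\kappa\cdot2|Z|\cdot(\kappa9^\kappa+1)\cdot\kappa\le f|Z|$ midpoints.
\end{IEEEproof}

We next show that a fixed fraction of the terminals can reach the other terminals, despite any $\kappa-1$ vertex failures, within a bounded number of threads.

\begin{lemma}[Short connections]\label{lem:short}
Let $(H,Z)$ be minimal, with $|Z|\ge8\kappa^3$. There is a set $J\subset Z$ with $|J|=\lceil|Z|/(6\kappa^2)\rceil$, and for each $z\in J$ a union $U_z$ of at most $\ell$ threads, with the following property. If $F$ is a vertex set with $|F|<\kappa$ and $z\notin F$, then $U_z-F$ contains a path from $z$ to $Z\setminus J$.
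\end{lemma}
\begin{IEEEproof}
We measure the length of a path between terminals in threads.

\emph{Step 1.} Let $Y\subseteq Z$ with $|Y|\ge2$. We assign to each $y\in Y$ a family of $\kappa$ paths from $y$ to $Y\setminus\{y\}$ with pairwise disjoint sets of inner vertices, so that the total length over all $y$ is at most $2f|Z|$. The paths of a family may end at the same vertex.

By Lemma \ref{lem:sub} and Menger's theorem, $Y$ satisfies the hypothesis of (F1) in $H'$, where no two of its vertices are adjacent. Apply (F1) until no edge joins two vertices outside $Y$. Each remaining vertex $b\notin Y$ stands for a connected subgraph of $H'-Y$, and these subgraphs are disjoint. Each $y\in Y$ is adjacent to $\kappa$ such vertices that have a second neighbor in $Y$.

For each $b$ with at least two neighbors, take a spanning tree of its subgraph and attach each of these neighbors as a leaf. A closed walk around this tree uses each edge twice. Cutting the walk at the vertices of $Y$ gives, for each of them, a path to the next one. Each $y$ takes the paths supplied by $\kappa$ different vertices $b$. Every thread is used at most twice in total, and Lemma \ref{lem:size} bounds the length.

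\emph{Step 2.} We perform $\kappa$ rounds. At the start of a round, draw an arc from each terminal to the ends of all the paths that it received in earlier rounds. The out-degrees are at most $\kappa(\kappa-1)$, so (F4) gives a proper coloring with at most $2\kappa^2$ colors. Apply Step 1 to each color class with at least two members. Call a terminal \emph{exceptional} if it is alone in its class in some round. At most $2\kappa^3\le|Z|/4$ terminals are exceptional.

For any other terminal $z$, let $U_z$ be the union of its $\kappa^2$ paths, viewed in $H$, and let $E_z$ be the set of their ends other than $z$. By the choice of the colorings, the ends obtained in different rounds are different. So if $|F|<\kappa$ and $z\notin F$, then $F$ misses all the ends of some round, and it misses the inner vertices of one of the $\kappa$ paths of that round. Hence $U_z-F$ joins $z$ to $E_z$.

\emph{Step 3.} All the paths together have length at most $\kappa\cdot2\kappa^2\cdot2f|Z|=\ell|Z|/4$. At least $|Z|/2$ terminals are therefore not exceptional and have at most $\ell$ threads in $U_z$. Apply (F4) to the arcs from $z$ to $E_z$ among these terminals. Since $2\kappa^2+1\le3\kappa^2$, some color class contains a set $J$ of the stated size, and $E_z\cap J=\emptyset$ for $z\in J$.
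\end{IEEEproof}

Short connections from successive stages may overlap, so they cannot simply be concatenated into disjoint paths. We combine them in the dual of a flow problem instead.

\begin{theorem}[Menger's theorem along a tree]\label{thm:tree}
Every undirected $\kappa$-connected graph $G$ on $n$ vertices has a spanning tree $T$, computable in polynomial time, such that any two sets $K,N$ of $\kappa$ vertices are joined by $\kappa$ disjoint paths that together contain at most
\[
D=\min\{n,\ \lfloor\kappa\ell(12\kappa^2\ln n+1)\rfloor\}\le2^{O(\kappa)}\log n
\]
edges outside $T$.
\end{theorem}
\begin{IEEEproof}
Let $Z_0=V$, and delete edges of $G$ until a minimal pair $(H_0,Z_0)$ remains. While $|Z_i|\ge8\kappa^3$, apply Lemma \ref{lem:short} to $(H_i,Z_i)$ and put $Z_{i+1}=Z_i\setminus J$. This set has more than $\kappa$ elements, so there is a minimal pair $(H_{i+1},Z_{i+1})$ with $H_{i+1}\subseteq H_i$. The process stops at an index $p\le6\kappa^2\ln n$, and $H_p$ has at most $8\kappa^3f\le\ell$ threads.

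Choose a spanning tree of $H_p$, and extend it successively to spanning trees of $H_{p-1},\dots,H_0$. Let $T$ be the last one. Only connectivity tests, graph searches and greedy colorings have been used. Since $T\cap H_i$ is a spanning tree of $H_i$, each thread of $H_i$ has at most one edge outside $T$.

Fix $K$ and $N$. Split each vertex $v$ into an arc $v^-\to v^+$ of capacity one and cost zero. Replace each edge $vw$ with uncapacitated arcs $v^+\to w^-$ and $w^+\to v^-$ of cost $\chi(vw)$, where $\chi$ is $0$ on $T$ and $1$ elsewhere. Put a unit supply at $v^-$ for $v\in K$ and a unit demand at $v^+$ for $v\in N$. This flow problem is feasible by Menger's theorem, and an integral optimum yields $\kappa$ disjoint paths. By duality, the optimal cost is
\begin{equation}\label{eq:dual}
\sum_{v\in N}b_v-\sum_{v\in K}a_v-\sum_{v\in V}\max\{0,b_v-a_v\}
\end{equation}
for some integers $a_v,b_v$ that maximize this expression subject to $a_w-b_v\le\chi(vw)$ for every ordered pair of adjacent vertices. If $b_v<a_v$, raising $b_v$ to $a_v$ preserves the constraints and does not decrease \eqref{eq:dual}. So we assume $a_v\le b_v$.

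For $t\in\mathbb Z+\frac12$, say that $v$ is \emph{below} $t$ if $b_v<t$ and \emph{above} $t$ if $a_v>t$. Let $F_t$ be the set of the other vertices. Then \eqref{eq:dual} equals $\sum_tg(t)$, where
\[
g(t)=|\{v\in N:b_v>t\}|-|\{v\in K:a_v>t\}|-|F_t| .
\]
Let $\Theta=\{t:g(t)>0\}$. The optimal cost is at most $\kappa|\Theta|$, and we may assume $\Theta\ne\emptyset$. For $t\in\Theta$ we have $|F_t|<\kappa$, some vertex of $K$ is below $t$, and some vertex of $N$ is above $t$.

An edge \emph{jumps} $t$ if one end is below $t$ and the other is above $t$. By the constraints, an edge of $T$ jumps no value and any other edge jumps at most one. Thus a thread of any $H_i$ jumps at most one value. A path that starts below $t$, avoids $F_t$ and does not jump $t$ ends below $t$.

Put $\beta(v)=|\{t\in\Theta:t<b_v\}|$. Some vertex of $Z_0$ is below $\min\Theta$ and so has $\beta=0$. We claim that for every $z\in Z_i$ with $i<p$ there is $z'\in Z_{i+1}$ with $\beta(z')\le\beta(z)+\ell$. This is clear if $z\in Z_{i+1}$ or if $|\Theta|\le\beta(z)+\ell$. Otherwise, among the $\ell+1$ smallest elements of $\Theta$ that exceed $b_z$, some $t$ is not jumped by $U_z$. Since $z\notin F_t$, Lemma \ref{lem:short} gives a path in $U_z-F_t$ from $z$ to some $z'\in Z_{i+1}$. This vertex is below $t$, which proves the claim.

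Consequently there is $z\in Z_p$ such that at most $p\ell$ elements of $\Theta$ are smaller than $b_z$. Symmetrically, there is $\bar z\in Z_p$ such that at most $p\ell$ elements of $\Theta$ are larger than $a_{\bar z}$. For every other $t\in\Theta$, the vertex $z$ is below $t$ and $\bar z$ is above $t$. They are connected in $H_p-F_t$, so one of the at most $\ell$ threads of $H_p$ jumps $t$. Hence $|\Theta|\le(2p+1)\ell$. Disjoint paths have fewer than $n$ edges in any case, and the bound follows.
\end{IEEEproof}

\section{Design of the consensus weights}\label{sec:weights}

Let $G$ be undirected and $\kappa$-connected, and let $T$ and $D$ be given by Theorem \ref{thm:tree}. Put
\[
M=24n^{2\kappa+1},\qquad R=2D+\kappa,\qquad \Gamma=4n^2M^{8R},
\]
so that $\log\Gamma\le2^{O(\kappa)}\log^2n$. Draw an integer $\xi_e$ for each edge $e$, and one more integer $\xi_0$, independently and uniformly from $\{1,\dots,M\}$. Define
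\begin{equation}\label{eq:weights}
\varepsilon=\xi_0M^{-12},\qquad
c_e=\begin{cases}1/\xi_e,&e\in T,\\ \varepsilon\xi_e,&e\notin T,\end{cases}\qquad
A=I-\frac{L}{2n},\qquad \lambda_0=\frac{\varepsilon}{2n},
\end{equation}
where $L$ is the Laplacian with edge weights $c_e$. Each $c_e$ is described by $O(\kappa\log n)$ bits, and $\lambda_0\ge n^{-O(\kappa)}$. We write $B_\lambda=(1+\lambda)I-A$. Since $c_e\le1$ and $\varepsilon\le1$, we have $\|B_\lambda\|\le1$ for $\lambda\in\{0,\lambda_0\}$.

\begin{theorem}[Quasi-polynomial gain]\label{thm:main}
Let $G$ be undirected and $\kappa$-connected. The matrix $A$ in \eqref{eq:weights} is a symmetric consensus matrix on $G$, and its eigenvalues other than $1$ lie in $[0,1-1/(2n^3M)]$. With probability at least $1/2$,
\begin{equation}\label{eq:main}
\|x\|\le\Gamma\big(\|x_N\|+\|(B_\lambda x)_{V\setminus K}\|\big)
\end{equation}
holds for both $\lambda\in\{0,\lambda_0\}$, all sets $K,N$ of $\kappa$ agents, and all $x\in\real^n$. In that case $\gamma_\kappa(A)\ge1/\Gamma$.
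\end{theorem}
\begin{IEEEproof}
The matrix $A$ is symmetric, stochastic and irreducible, with positive diagonal. The eigenvalues of $L$ lie in $[0,2n]$. A Euclidean unit vector $x\perp\one$ has two entries that differ by at least $n^{-1/2}$. Applying the Cauchy--Schwarz inequality along the path of $T$ between them gives $x^{\mathsf T}Lx\ge1/(n^2M)$. This proves the first assertion.

\emph{Expansion of the minors.} We have $2nB_\lambda=L+sI$ with $s\in\{0,\varepsilon\}$. For sets $K,N$ of equal size $q\in\{\kappa,\kappa+1\}$, and for either choice of $s$, put
\[
P_{K,N}=\Big(\prod_{e\in T}\xi_e\Big)\det(L+sI)[V\setminus K,V\setminus N].
\]
Join a new ground vertex to every agent by an edge of weight $s$, add this vertex to both $K$ and $N$, and apply (F2). Each contributing forest $\Phi$ has $n-q$ edges. If $i$ of them lie outside $T$, ground edges included, then $\Phi$ omits $i+q-1$ edges of $T$. Its contribution to $P_{K,N}$ is $\pm\varepsilon^i$ times the product of the $\xi_e$ over the edges of $G$ that lie in exactly one of $\Phi$ and $T$. When $s=0$, forests with a ground edge contribute nothing. For a given $i$ there are at most $n^{2i}n^{i+q-1}$ forests. As $n^3\le M$, we obtain
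\begin{equation}\label{eq:coeff}
P_{K,N}=\sum_{i\ge0}p_i\varepsilon^i,\qquad |p_i|\le M^{3i+2\kappa},
\end{equation}
where each $p_i$ is an integer polynomial in the edge variables $\xi_e$. Since $\varepsilon\le M^{-11}$, the term of index $i$ is at most $M^{2\kappa-8i}$ in absolute value, and $|P_{K,N}|\le2M^{2\kappa}$.

\emph{A nonzero coefficient of low order.} Let $q=\kappa$. Take the paths of Theorem \ref{thm:tree}, which have $i_0\le D$ edges outside $T$. Extend them to a spanning forest of $G$ by repeatedly adding an edge of $T$ from a covered vertex to an uncovered one. Together with the isolated ground vertex, this forest contributes to $p_{i_0}$ a monomial of degree $2i_0+\kappa-1$. The other forests without ground edges contribute different monomials, and those with ground edges contribute monomials of lower degree. So $p_{i_0}$ is a nonzero polynomial of degree at most $R$. By (F3), its value is a nonzero integer except with probability $R/M$.

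\emph{Choice of $\varepsilon$.} Fix the edge variables so that $|p_{i_0}|\ge1$, and put $\eta=M^{2\kappa-8R}$. We claim that $|P_{K,N}|\le\eta$ for at most $R$ values of $\xi_0$. Otherwise, since the terms of \eqref{eq:coeff} with $i>R$ add up to at most $\eta$ in absolute value, the polynomial $\sum_{i\le R}p_iM^{-12i}X^i$ is bounded by $2\eta$ at $R+1$ points of $\{1,\dots,M\}$. The Lagrange basis polynomials for these points have coefficients bounded by $(M+1)^R$. Therefore
\[
M^{-12D}\le|p_{i_0}|M^{-12i_0}\le2\eta(R+1)(M+1)^R\le\eta M^{2R}=M^{-12D-4\kappa},
\]
which is false.

There are at most $2n^{2\kappa}$ choices of $(K,N,s)$, and $R\le3n$. So $|P_{K,N}|>\eta$ holds for all of them, except with probability $2n^{2\kappa}\cdot2R/M\le1/2$.

\emph{Inversion.} In that event, by Cramer's rule, each entry of the inverse of $(L+sI)[V\setminus K,V\setminus N]$ has the form $\pm P_{K\cup\{v\},N\cup\{w\}}/P_{K,N}$, and so is at most $2M^{8R}$ in absolute value. The inverse of $B_\lambda[V\setminus K,V\setminus N]$ thus has norm at most $\Gamma$. Now \eqref{eq:main} follows from $\|B_\lambda\|\le1$ and
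\[
B_\lambda[V\setminus K,V\setminus N]\,x_{V\setminus N}=(B_\lambda x)_{V\setminus K}-B_\lambda[V\setminus K,N]\,x_N .
\]
For the last assertion take $\lambda=0$, a set $K$ containing the support of $(I-A)x$, and $N\subseteq N_j$. The latter is possible because $|N_j|>\kappa$.
\end{IEEEproof}

By Lemma \ref{lem:necessary}, the connectivity in Theorem \ref{thm:main} cannot be lowered. The set $N$ need not be a neighborhood, so the same weights also serve an external monitor that reads any $\kappa$ agents.

\begin{remark}[Other frequencies]
For symmetric weights no such theorem holds at a fixed frequency $\omega\in(0,\pi)$. The function $a\mapsto1/(e^{\mathrm i\omega}-a)$ is approximated on $[-1,1]$ by polynomials at a geometric rate. Hence the entries of $(e^{\mathrm i\omega}I-A)^{-1}$ decay geometrically with the distance in the graph, uniformly over the symmetric consensus matrices; see \cite{DMS}. This is why we estimate net inputs, which are also what moves the network average.
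\end{remark}

\section{Identification algorithms}\label{sec:algo}

Throughout this section $G$ is undirected and $\kappa$-connected with $\kappa\ge2k$, the matrix $A$ in \eqref{eq:weights} satisfies \eqref{eq:main}, and the observing agent $j$ knows $A$ and $\lambda_0$. Given vectors $y$ and $d$, and $\lambda\in\{0,\lambda_0\}$, let $\Dec_\lambda(y,d)$ be a pair $(\hat x,\hat u)$ that minimizes the residual
\[
\mathcal R(x,u)=\|x_{N_j}-y\|+\|B_\lambda x-u-d\|
\]
over all $x$ and all $k$-sparse $u$. It is found by solving one linear program for each of the $\binom nk$ supports.

\begin{lemma}[Static decoding]\label{lem:static}
If $u$ is $k$-sparse and $\mathcal R(x,u)\le e$, then $\|\hat x-x\|\le2\Gamma e$ and $\|\hat u-u\|\le4\Gamma e$.
\end{lemma}
\begin{IEEEproof}
Both pairs have residual at most $e$, so $\|(\hat x-x)_{N_j}\|+\|B_\lambda(\hat x-x)-(\hat u-u)\|\le2e$. Apply \eqref{eq:main} to $\hat x-x$, with $N\subseteq N_j$ and with $K$ containing both supports. This gives the first bound. The second follows from $\|\hat u-u\|\le2e+\|\hat x-x\|$.
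\end{IEEEproof}

For a window length $\tau$ and a signal $h$, define
\[
\Sigma h=\frac1\tau\sum_{t=0}^{\tau-1}\sum_{i=0}^{\tau-1}h(t+i),\qquad
\Delta h=\frac1\tau\sum_{t=0}^{\tau-1}\big(h(t+\tau)-h(t)\big).
\]
Thus $\Sigma h$ is a sum with triangular weights of peak one, and $\Delta h$ is the change of the time average between two consecutive windows. Summing \eqref{eq:model} gives
\begin{equation}\label{eq:sum}
(I-A)\Sigma x=\Sigma u+\Sigma w-\Delta x .
\end{equation}
We call $\Sigma u_v$ the \emph{net input} of agent $v$. Since $\one^{\mathsf T}(I-A)=0$, the drift $\one^{\mathsf T}\Delta x/n$ of the network average equals $\sum_v\Sigma u_v/n$ up to an error $\tau\delta$. The time origin is arbitrary.

\medskip
\noindent\textbf{Windowed Identification} (agent $j$). Let $\tau=\lceil\delta^{-1/2}\rceil$ and $\vartheta=120\Gamma^2\sqrt\delta$.
\begin{enumerate}
\item Let $\hat d$ be the first component of $\Dec_0(\Delta y_j,0)$.
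\item Let $\hat u$ be the second component of $\Dec_0(\Sigma y_j,-\hat d)$.
\item Report every agent $v$ with $|\hat u_v|>\vartheta$.
\end{enumerate}

\begin{theorem}[Identification from an unknown state]\label{thm:window}
Under the assumptions of this section, let $\|x(t)\|\le1$ for $0\le t\le2\tau$. Then $\|\hat u-\Sigma u\|\le\vartheta$. No well-behaving agent is reported, and every agent whose net input exceeds $2\vartheta$ in absolute value is reported. If the drift of the network average exceeds $3\vartheta$ in absolute value, then some agent is reported.
\end{theorem}
\begin{IEEEproof}
From \eqref{eq:model},
\[
(I-A)\Delta x=\Delta u+\Delta w-\tfrac1\tau\big(x(2\tau)-2x(\tau)+x(0)\big).
\]
In step 1 the pair $(\Delta x,\Delta u)$ therefore has residual at most $4\delta+4/\tau$. Lemma \ref{lem:static} gives $\|\hat d-\Delta x\|\le8\Gamma(\delta+1/\tau)$. By \eqref{eq:sum}, in step 2 the pair $(\Sigma x,\Sigma u)$ has residual at most $2\tau\delta+8\Gamma(\delta+1/\tau)$. Hence
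\[
\|\hat u-\Sigma u\|\le40\Gamma^2(\tau\delta+1/\tau)\le\vartheta ,
\]
and the statements on individual agents follow. Finally $\tau\delta\le\vartheta$, so a drift above $3\vartheta$ forces $|\Sigma u_v|>2\vartheta$ for some $v$.
\end{IEEEproof}

A threshold $\vartheta<1$ is thus attained with
\[
\log_2(1/\delta)\le2^{O(\kappa)}\log^2n+2\log_2(1/\vartheta)
\]
bits of precision and a window of length $O(\Gamma^2/\vartheta)$. The bound on the states is an admissible region in the sense of \cite{PBB}, and each agent can monitor it for its neighbors. Connectivity $2k$ suffices here. This is consistent with the bound $2k+1$ of \cite{PBB,SH}, which concerns the identification of every nonzero input, including those with negligible net effect.

When the initial state is known, for instance because the network starts from agreement, polynomially many rounds suffice for a discounted net input.

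\begin{theorem}[Identification from a known state]\label{thm:discount}
Under the assumptions of this section, let $\rho=1/(1+\lambda_0)$ and $\tau=\lceil2\lambda_0^{-1}\ln(1/\delta)\rceil$, and write $\tilde h=\sum_{t<\tau}\rho^th(t)$. Suppose that $\|x(\tau)\|\le1$ and that agent $j$ knows a vector $x_0$ with $\|x(0)-x_0\|\le\delta$. Then the second component of $\Dec_{\lambda_0}(\tilde y_j,(1+\lambda_0)x_0)$ is within $32\Gamma\delta/\lambda_0$ of $\tilde u$.
\end{theorem}
\begin{IEEEproof}
From \eqref{eq:model}, $B_{\lambda_0}\tilde x=\tilde u+\tilde w+(1+\lambda_0)\big(x(0)-\rho^\tau x(\tau)\big)$. We have $\rho^\tau\le\delta$ and $\sum_t\rho^t\le2/\lambda_0$. So $(\tilde x,\tilde u)$ has residual at most $4\delta/\lambda_0+4\delta\le8\delta/\lambda_0$, and Lemma \ref{lem:static} applies.
\end{IEEEproof}

\begin{remark}[Recovering initial values]
Let $\kappa\ge2k+1$, and suppose that the initial state is known except at one specified well-behaving agent $v$. Set $(x_0)_v=0$, and let the decoder use $v$ in addition to $k$ other agents. Two supports then cover at most $2k+1$ agents, and the same proof recovers $(1+\lambda_0)x_v(0)$ with the error bound of Theorem \ref{thm:discount}. With one run for each $v$, in which the other agents start from zero, every observer obtains the values of all well-behaving agents to this accuracy.
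\end{remark}

\section{Examples with exponentially small gain}\label{sec:examples}

In both examples $\kappa\ge2$, and the $n=m\kappa$ agents form $m\ge5$ layers $V_1,\dots,V_m$. Each layer is a complete graph on $\kappa$ agents.

\subsection{Undirected networks with the usual weights}

Join every agent to all the agents of the adjacent layers. This \emph{chain of cliques} is $\kappa$-connected.

\begin{theorem}[Weights bounded from below]\label{thm:usual}
If a consensus matrix $A$ on the chain of cliques satisfies $A_{vw}\ge a>0$ for all adjacent $v,w$, then $\gamma_2(A)\le2(1-\kappa a)^{m-2}$.
\end{theorem}
\begin{IEEEproof}
Take distinct $p,q\in V_1$, set $x_p=1$ and $x_q=0$, and let $x$ be harmonic elsewhere. The values beyond $V_i$ are averages of those on $V_i$. So for $v\in V_{i+1}$,
\[
x_v=a\sum_{w\in V_i}x_w+(1-\kappa a)\bar x_v,
\]
where $\bar x_v$ lies between the extreme values on $V_i$. Hence $\osc(x_{V_{i+1}})\le(1-\kappa a)\osc(x_{V_i})$. For $j\in V_m$, the vector $x'=x-x_j\one$ is harmonic outside $\{p,q\}$, has norm at least $1/2$, and satisfies $\|x'_{N_j}\|\le(1-\kappa a)^{m-2}$.
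\end{IEEEproof}

The equal-neighbor and Metropolis weights satisfy the hypothesis with $a=1/(3\kappa)$, so their gain of every order $r\ge2$ is at most $2(2/3)^{n/\kappa-2}$. No choice of algorithm or window length compensates for this. Let $u=(I-A)x'$, so that $a\le u_p\le1$. In one execution the network starts from zero and $p$ injects the constant $u_p/(4\tau)$. Subtracting $x'/(4\tau)$ from this trajectory gives a second execution, in which only $q$ misbehaves. Both satisfy $\|x(t)\|\le1$ up to time $2\tau$. The net input of $p$ is at least $a/4$ in the first and zero in the second, yet noise of size $(2/3)^{m-2}$ makes them identical to $j$. With these weights the guarantee of Theorem \ref{thm:window}, for a threshold below $a/8$, requires $\Omega(n/\kappa)$ bits.

\subsection{Directed networks with arbitrary weights}

Write $V_i=\{(i,a):a\in\mathbb Z_\kappa\}$. Let $(i,a)$ receive the values of its own layer, of $(i+1,a)$, and of $(i-1,a+1)$, whenever these agents exist. Adjacent layers are joined by a perfect matching in each direction, so this \emph{twisted chain} is a $\kappa$-connected digraph.

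\begin{theorem}[Directed networks]\label{thm:directed}
Let $r\le\kappa$ and $12(\kappa-r)<\kappa$. There are $C,c>0$, depending only on $\kappa$, such that $\gamma_r(A)\le Ce^{-cn}$ for every consensus matrix $A$ on the twisted chain. This covers $r=\kappa$, and also $r=2k$, $\kappa=2k+1$ for $k\ge6$.
\end{theorem}
\begin{IEEEproof}
Consider the Markov chain with transition matrix $A$ started at $(i,a)$. Let $P_i^+(a,b)$ be the probability that it first enters $V_{i+1}$ at $(i+1,b)$. Let $P_i^-(a,b)$ be the probability that it first enters $V_{i-1}$ at $(i-1,b+1)$. Both events require an earlier visit to $(i,b)$. So each of these matrices $P$ is stochastic and satisfies $P(a,b)\le P(b,b)$.

For a stochastic matrix $P$, let $\nu(P)$ be the maximum, over the sets of $r$ rows, of the sum of the absolute values of the $r\times r$ minors in those rows. By the Cauchy--Binet formula, $\nu$ is submultiplicative. The sum is at most the probability that independent samples from the $r$ rows are distinct. Hence $\nu(P)\le1$, and equality forces $r$ rows to have disjoint supports. For our $\kappa\times\kappa$ matrices at least $2r-\kappa$ of these supports are then singletons $\{b\}$, and each of them gives $P(b,b)=1$. Call $b$ \emph{good} for $P$ if $P(b,b)>0.99$. By compactness there is $\theta\in(0,1)$, depending only on $\kappa$, such that $\nu(P)>\theta$ leaves at most $2(\kappa-r)$ indices that are not good.

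Suppose that $\nu>\theta$ for all four matrices $P^+_{i-1},P^+_i,P^-_i,P^-_{i+1}$. Since $12(\kappa-r)<\kappa$, there is an index $a$ that is good for $P_i^+,P_i^-,P_{i+1}^-$ and such that $a+1$ is good for $P^+_{i-1},P^+_i,P^-_i$. Start the chain at $(i,a)$, and consider its first exit from $V_i$.

If this exit leads to $V_{i+1}$ with probability at least $1/2$, then it leads to $(i+1,a)$ with probability at least $0.49$. From there, with probability at least $0.99^2$, the chain returns to $V_i$ at $(i,a+1)$ and then first enters $V_{i-1}$ at $(i-1,a+2)$. So $P_i^-(a,a+1)>0.4$. In the other case the exit leads to $(i-1,a+1)$ with probability at least $0.49$. With probability at least $0.99^2$ the chain then returns at $(i,a+1)$ and first enters $V_{i+1}$ at $(i+1,a+1)$, so $P_i^+(a,a+1)>0.4$. Both conclusions contradict the goodness of $a$.

Thus, for each $i=3,\dots,m-2$, one of the four matrices has $\nu\le\theta$. Each matrix occurs for at most two values of $i$. So at least $(m-4)/4$ of the matrices $P_2^-,\dots,P_{m-1}^-$, or at least that many of $P_2^+,\dots,P^+_{m-1}$, have $\nu\le\theta$.

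In the first case take $K\subseteq V_1$ with $|K|=r$, and $j\in V_m$. If $x$ is harmonic outside $K$, then $x_{V_{m-1}}=Qx_K$. Here $Q$ is a product of $P^-_{m-1},\dots,P^-_2$, of permutation matrices, and of a stochastic $\kappa\times r$ matrix. All its $r\times r$ minors are at most $\theta^{(m-4)/4}$ in absolute value, so its least singular value is at most $(2^\kappa\theta^{(m-4)/4})^{1/r}$. Choose $x_K$ along a corresponding singular vector. The values on $V_m$ are averages of those on $V_{m-1}$, and the bound follows. The second case is the same with $K\subseteq V_m$ and $j\in V_1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Connectivity determines whether misbehaving agents can be identified from exact data. In undirected networks it also yields a quantitative guarantee, provided that the weights are designed. For fixed $\kappa$, a strongly weighted spanning tree with weak links elsewhere gives a steady-state gain of at least $n^{-O(\log n)}$ on every $\kappa$-connected graph. When the states are bounded, the net inputs of $\lfloor\kappa/2\rfloor$ malicious agents can then be estimated to a fixed accuracy with $O(\log^2n)$ bits. The usual weights may need linearly many bits, and in directed networks an exponentially small gain can be unavoidable.

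Three questions remain. The first is whether an inverse polynomial gain is always attainable. Nothing better is possible in general: on a cycle, a steady state with two adjacent inputs is monotone along the rest of the cycle, so $\gamma_2=O(1/n)$ for all weights. The second is whether the factor $9^\kappa$ in Lemma \ref{lem:size}, which is the only source of the exponential dependence of $D$ on $\kappa$, can be made polynomial. The third is whether a window of polynomial length suffices when the initial state is unknown.

\end{document}
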